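\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\Argmin}{\operatorname{Argmin}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Sort}{\mathsf{Sort}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\XC}{\mathsf{XC}}
\newcommand{\leW}{\leq_{\mathrm W}}

\title{Computable minimizers in effectively compact finite-dimensional CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We prove that every computable convex function on an effectively compact CAT(0) space of finite dimension has a computable minimizer, although the proximal point algorithm may converge to a noncomputable one. This follows from a general basis theorem: in an effectively compact metric space, computable points are dense in every effectively closed set that is finite-dimensional and locally contractible. The theorem also gives a computable fixed point for every computable self-map of $\R^m$ that has a fixed point and is nonexpansive for some norm. On the uniform level, we reduce convex minimization on an effectively compact CAT(0) space of dimension $n$ to sorting an infinite word over $n+1$ letters. Fewer letters do not suffice in general.
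\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} minimizes a convex function by solving a sequence of regularized problems. Its definition needs no linear structure. Let $X$ be a complete CAT(0) space and let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous (lsc). The resolvent $J_f$, introduced in this setting by Jost \cite{Jos95}, sends $x$ to the unique minimizer of $f+\frac12d^2(x,\cdot)$. Given a starting point $x_0$ and positive step sizes $(\gamma_n)$, one iterates
$$x_{n+1}:=J_{\gamma_nf}(x_n).$$
Ba\v{c}\'ak's weak convergence theorem for this iteration has the following consequence.

\begin{theorem}[\cite{Bac13}]\label{bacak}
If $X$ is locally compact, $f$ has a minimizer and $\sum_n\gamma_n=\infty$, then $(x_n)$ converges to a minimizer of $f$.
\end{theorem}

The effective content of such statements is the subject of proof mining \cite{Koh08}. Leu\c stean and Sipo\c s \cite{LeuSip18} analyzed Theorem~\ref{bacak} by the methods of Kohlenbach, Leu\c stean and Nicolae \cite{KohLeuNic18}, and obtained a uniform rate of metastability in totally bounded spaces. Such a rate locates long stretches of iterates that are close to each other. It does not tell us when an iterate is close to a minimizer. Rates of convergence, which do, are available under regularity assumptions \cite{KohLopNic19,PisPow26}. In general they are not computable. Neumann \cite{Neu15} showed this for a large class of fixed point iterations, and the same happens for the proximal point algorithm (Proposition~\ref{examples}).

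This leaves a more basic question. Does the obstruction lie in the algorithm, or in the problem that it solves? That is, is there \emph{some} computable sequence that converges to a minimizer at a computable rate? Equivalently, does $f$ have a computable minimizer?

Without convexity the answer is negative already on $[0,1]$, by a theorem of Specker \cite{Spe59}. It is also negative for convex problems on the Hilbert cube \cite{Neu15}. In $\R^m$ it is positive, since Le Roux and Ziegler \cite{LeRZie08} proved that every nonempty effectively closed convex subset of $\R^m$ has a computable point. In the same way, Neumann \cite{Neu15} obtained computable fixed points of nonexpansive mappings in finite-dimensional uniformly convex Banach spaces. These results depend on the linear structure: one can cut a convex set by a hyperplane and get a convex set of smaller dimension. A CAT(0) space need not have convex hypersurfaces to cut with.

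Another line of work derives computable points from the topology of an effectively closed set; see the survey \cite{IljKih21}. Miller \cite{Mil02} treated spheres and cells, and Iljazovi\'c and Valid\v{z}i\'c \cite{IljVal17} treated sets in which some point has a Euclidean neighbourhood. A convex subset of a CAT(0) space need not have such a point, as trees with dense branching show. It is always contractible, but this is not enough: Kihara \cite{Kih12} constructed a contractible effectively closed planar continuum without computable points.

\mbox{}

In this paper we show that \emph{local} contractibility is enough in finite dimension. In an effectively compact metric space, computable points are dense in every finite-dimensional, locally contractible, effectively closed set (Theorem~\ref{basis}). We have not found this basis theorem in the literature. It answers the question above for computable convex functions on effectively compact CAT(0) spaces of finite dimension (Theorem~\ref{main}). Only the set of minimizers has to be finite-dimensional, and $f$ may be merely lsc if its resolvent is computable.

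The basis theorem also gives a new conclusion for convergence proofs of the kind studied in \cite{KohLeuNic18,LeuSip18}. Suppose that a Fej\'er monotone method, with iterates depending continuously on the starting point, always converges to a point of a finite-dimensional effectively closed set, in an effectively compact and locally contractible space. Then that set has computable points, even if the method itself is not computable (Theorem~\ref{fejer}). As an application, the finite-dimensional result of \cite{Neu15} holds for all norms, although fixed point sets may then be nonconvex (Corollary~\ref{nonexpansive}).

A minimizer cannot be computed uniformly from $f$, even on $[0,1]$. We bound the missing information by the dimension: on an effectively compact CAT(0) space of dimension $n$, it suffices to sort one infinite word over $n+1$ letters. Kihara and Pauly \cite{KihPau19} proved this for convex subsets of $[0,1]^n$, and their lower bound shows that the number of letters is optimal. The CAT(0) problem can nevertheless be strictly harder than the Euclidean one of the same dimension (Proposition~\ref{tripod}).

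The method is a bisection guided by a cohomology class. Either the class passes to one half of the current box, or the Mayer--Vietoris sequence produces a nonzero class of higher degree. Finite dimension limits the second alternative. Local contractibility allows us to recognize, from finitely much information, which half to keep. The use of algebraic topology to certify that an open set meets an effectively closed set goes back to \cite{Mil02}, and is developed in \cite{AmiHoy23}. For effective presentations of \v{C}ech cohomology, see also \cite{DowMel23}. The next section collects the facts on cohomology that we need, Section~\ref{sec-lc} treats locally contractible sets, and the last section is devoted to convex minimization.

We close the Introduction by fixing terminology; details can be found in \cite{BraGhePau21,DowMel23,IljKih21}. We put $\N=\{0,1,\ldots\}$. Dimension means covering dimension, which for compact CAT(0) spaces agrees with Kleiner's geometric dimension \cite{Kle99}. A space is \emph{locally contractible} if every neighbourhood $U$ of a point contains a neighbourhood of that point which can be contracted within $U$. A sequence $(x_n)$ is \emph{Fej\'er monotone} with respect to $F$ if $(d(x_n,p))$ is nonincreasing for each $p\in F$.

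A \emph{computable metric space} is a complete metric space $X$ with a dense sequence $(a_i)$ such that the reals $d(a_i,a_j)$ are uniformly computable. A \emph{name} of $x\in X$ is a sequence $(i_k)$ with $d(x,a_{i_k})\leq2^{-k}$ for all $k$. A point is \emph{computable} if it has a computable name. A mapping is computable if an algorithm transforms names of arguments into names of values. An arbitrary continuous mapping is named by an algorithm together with an oracle.

\begin{definition}
Let $X$ be a computable metric space.
\begin{enumerate}[(i)]
\item $X$ is \emph{effectively compact} if there is a computable $\nu:\N\to\N$ such that $a_0,\ldots,a_{\nu(k)}$ is a $2^{-k}$-net for every $k$.
\item A \emph{name} of a closed set $F\subseteq X$ is an enumeration, with pauses allowed, of open balls with centres among the $a_i$ and rational radii, whose union is $X\setminus F$. The set is \emph{effectively closed} if it has a computable name.
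\end{enumerate}
\end{definition}

We use the following standard facts about an effectively compact $X$. From a name of a continuous real function on $X$ one can compute its minimum value and a name of its zero set. From a name of a closed set one can compute a name of its image under a computable mapping. From a name of the closed set $\{x\}$ one can compute $x$.

A problem $\mathsf P$ is \emph{Weihrauch reducible} to a problem $\mathsf P'$, written $\mathsf P\leW\mathsf P'$, if there are algorithms $\Phi,\Psi$ with the following property. If $p$ names an instance of $\mathsf P$, then $\Phi(p)$ names an instance of $\mathsf P'$; and if $q$ names any solution of the latter, then $\Psi(p,q)$ names a solution of the former. We consider three problems.
\begin{enumerate}[(i)]
\item $\Min_X$: given a continuous convex $f:X\to\R$, find a minimizer.
\item $\XC_X$: given a nonempty closed convex subset of $X$, find one of its points.
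\item $\Sort_{n+1}$ \cite{KihPau19,NeuPau18}: given $w\in\{0,\ldots,n\}^\N$, return the word
$$0^{c_0}1^{c_1}\cdots(k-1)^{c_{k-1}}kkk\cdots,$$
where $k$ is the least letter occurring infinitely often in $w$, and $c_j$ is the number of occurrences of $j$.
\end{enumerate}

\section{Preliminaries on the cohomology of closed sets}

We work in the Hilbert cube $Q=[0,1]^\N$, with the metric
$$d_Q(u,v):=\max_i2^{-i}|u_i-v_i|$$
and the finitely supported dyadic points as dense sequence. Let $X$ be effectively compact and let $D\geq1$ be an integer bounding its diameter. The mapping $\iota(x):=(d(x,a_i)/D)_{i\in\N}$ is a computable embedding of $X$ into $Q$. Indeed, for all $x,y\in X$ and $k\in\N$,
\begin{equation}\label{embedding}
d_Q(\iota x,\iota y)\leq d(x,y)\leq2^{1-k}+2^{\nu(k)}D\,d_Q(\iota x,\iota y),
\end{equation}
as one sees by using a point of the net close to $x$. We can compute $x$ from $\iota x$ by searching for small coordinates, and we can compute a name of $\iota(F)$ from a name of a closed set $F$. It is therefore enough to find points in closed subsets of $Q$.

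An \emph{$s$-cell} is a product of intervals of the form $[l2^{-s},(l+1)2^{-s}]$ in the coordinates $0,\ldots,s-1$, and of copies of $[0,1]$ in the others. Its diameter is at most $2^{-s}$. A \emph{complex} is a finite union of cells. For a closed $K\subseteq Q$, we denote by $K^{[s]}$ the union of the $s$-cells that meet $K$.

Given a name of $K$, let $K_t$ be the union of the $t$-cells contained in none of the balls enumerated in the first $t$ steps. The complexes $K_t$ can be computed from the name, they decrease, and their intersection is $K$.

A \emph{box} is a product $\prod_iI_i$ of relatively open subintervals of $[0,1]$ with dyadic endpoints, all but finitely many of them equal to $[0,1]$. We write $V\Subset W$ if $\overline V\subseteq W$. In that case $d_Q(V,Q\setminus W)>0$, the distance to the empty set being $\infty$. Every box $W$ is an increasing union of boxes $V\Subset W$.

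For a nonempty box $V=\prod_iI_i$, take the least $i$ that maximizes $2^{-i}|I_i|$, and let $a<c$ be the endpoints of $I_i$. The \emph{halves} of $V$ are the overlapping boxes
$$V^0:=\Big\{u\in V\;\Big|\; u_i<\frac{a+3c}4\Big\},\qquad V^1:=\Big\{u\in V\;\Big|\; u_i>\frac{3a+c}4\Big\}.$$
Their union is $V$. If each box of a sequence is a half of the preceding one, then the diameters tend to $0$. Indeed, as long as the diameter is at least $\varepsilon$, only finitely many coordinates can be cut, each of them finitely often.

For a compact $L\subseteq Q$ and an open $V\subseteq Q$, we put
$$H^k(L;V):=\check H^k(L,L\setminus V;\Ftwo),$$
the \v{C}ech cohomology with coefficients in the field of two elements. There are \emph{extension} maps $H^k(L;V)\to H^k(L;W)$ for $V\subseteq W$, and \emph{restriction} maps $H^k(L;V)\to H^k(L';V)$ for $L'\subseteq L$. The two kinds commute. We recall three classical properties \cite[Chapters IX and X]{EilSte52}.
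\begin{enumerate}
\item[(H1)] \emph{Excision.} The inclusion induces an isomorphism from $H^k(L;V)$ onto $\check H^k(L\cap\overline V,L\cap\partial V;\Ftwo)$. This group vanishes if $L\cap V=\emptyset$ or if $k>\dim(L\cap\overline V)$.
\item[(H2)] \emph{Mayer--Vietoris sequence.} For open $V,V'$ there is an exact sequence, natural in $L$,
$$H^k(L;V)\oplus H^k(L;V')\longrightarrow H^k(L;V\cup V')\stackrel{\delta}{\longrightarrow}H^{k+1}(L;V\cap V'),$$
whose first map is the sum of the extensions.
\item[(H3)] \emph{Continuity.} If compact sets $L_t$ decrease to $L$, then $H^k(L;V)$ is the direct limit of the groups $H^k(L_t;V)$. If open sets $V_t$ increase to $V$, it is the direct limit of the groups $H^k(L;V_t)$.
\end{enumerate}

From now on a closed set $K\subseteq Q$ and a name of it are fixed, and we write $H^k(V)$ for $H^k(K;V)$. For a box $V$, a \emph{code} of $b\in H^k(V)$ is a number $t$ together with an element of $H^k(K_t;V)$ that restricts to $b$.

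\begin{lemma}\label{codes}
For a complex $L$ and a box $V$, the group $H^k(L;V)$ is finite and can be computed. Every class in $H^k(V)$ has a code. Relative to the name of $K$, equality of coded classes is semidecidable, and one can compute on codes the extension maps between boxes and the maps $\delta:H^k(V)\to H^{k+1}(V^0\cap V^1)$.
\end{lemma}
\begin{proof}
Take a dyadic grid fine enough for the finitely many complexes and boxes involved. Each pair $(L,L\setminus V)$ is then the product of a pair of finite cubical complexes with the cube of the remaining coordinates. Its cohomology, and the restriction, extension and connecting maps, are found by linear algebra over $\Ftwo$. By (H3), every class has a code, and two codes represent the same class exactly when their restrictions to some $K_t$ agree. The last assertion follows by naturality.
\end{proof}

Note that the lemma gives no way of verifying that a class is \emph{nonzero}. This is the difficulty to be overcome.

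\begin{lemma}\label{nonzero}
If a box $W_0$ meets $K$, then $H^k(W)\neq0$ for some $k$ and some box $W\subseteq W_0$.
\end{lemma}
\begin{proof}
Suppose that all these groups vanish. Intersections of boxes are boxes. By (H2) and induction on the number of boxes, the groups of all finite unions of boxes in $W_0$ therefore vanish. By (H3), so do those of all open subsets of $W_0$. Take $u\in K\cap W_0$. The exact sequence of the triple $(K,(K\setminus W_0)\cup\{u\},K\setminus W_0)$ contains
$$H^0(W_0)\longrightarrow\Ftwo\longrightarrow H^1(W_0\setminus\{u\}).$$
Both outer groups vanish, a contradiction.
\end{proof}

The last lemma of this section is a version of Wilder's finiteness property \cite{Wil49}. We include the proof because we need to know which finite group occurs.

\begin{lemma}\label{finite}
Let $V\Subset W$ be boxes and let $P\supseteq K$ be a complex. Suppose that $r:P\cap\overline W\to K$ is continuous, is the identity on $K\cap\overline W$, and satisfies
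$$d_Q(r(u),u)<d_Q(V,Q\setminus W)\quad\text{for all }u\in P\cap\overline W.$$
Then the image of $H^k(V)\to H^k(W)$ is contained in the image of the restriction $H^k(P;W)\to H^k(W)$. In particular, it is finite.
\end{lemma}
\begin{proof}
If $u\in P\cap\partial W$, then $u\notin W$, so $r(u)\notin V$. We thus have maps of pairs
$$(K\cap\overline W,K\cap\partial W)\hookrightarrow(P\cap\overline W,P\cap\partial W)\stackrel{r}{\longrightarrow}(K,K\setminus V),$$
whose composition is the inclusion. Under the isomorphisms of (H1), this inclusion induces the extension $H^k(V)\to H^k(W)$, while the first map induces the restriction $H^k(P;W)\to H^k(W)$.
\end{proof}

\section{Computability results on locally contractible sets}\label{sec-lc}

We begin with the basis theorem. Its topological hypotheses are local, and they are not required to hold effectively.

\begin{theorem}\label{basis}
Let $F$ be an effectively closed subset of an effectively compact metric space. Let $U$ be a relatively open subset of $F$ that is finite-dimensional and locally contractible. Then the computable points of $U$ are dense in $U$.
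\end{theorem}
\begin{proof}
The hypotheses pass to open subsets of $U$, so it suffices to find one computable point when $U\neq\emptyset$. We replace $F$ by $K:=\iota(F)$, with a computable name, and write $U=K\cap O$, where $O$ is open in $Q$.

A finite-dimensional locally contractible metrizable space is an absolute neighbourhood retract \cite[Chapter V]{Hu65}. As $U$ is closed in $O$, there are an open set $N$ with $U\subseteq N\subseteq O$ and a retraction $r:N\to U$. Choose a box $W_0$ that meets $K$ and whose closure lies in $N$.

By Lemma~\ref{nonzero} and (H1), there is a largest $k$ such that $H^k(W)\neq0$ for some box $W\subseteq W_0$. Fix such a $W$. Call a box $V\subseteq W$ \emph{good} if the extension $H^k(V)\to H^k(W)$ is nonzero. Every good box meets $K$, and by (H3) there is a good box $V_0\Subset W$.

Every good box $V$ has a good half. Indeed, $H^{k+1}(V^0\cap V^1)=0$ by the choice of $k$. By (H2), each class in $H^k(V)$ is then the sum of a class coming from $V^0$ and a class coming from $V^1$.

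Moreover, goodness is semidecidable for boxes contained in $V_0$. To see this, note that the compact sets $K_t\cap\overline W$ decrease to $K\cap\overline W$, on which $r$ is the identity. For large $t$, Lemma~\ref{finite} therefore applies to $V_0\Subset W$ and $P=K_t$. Hence the image of $H^k(V_0)$ in $H^k(W)$ has only finitely many nonzero elements. Fix a code for each of them; these finitely many codes become part of the algorithm. A box $V\subseteq V_0$ is good if and only if some coded class in $H^k(V)$ extends to one of these elements. This condition is semidecidable by Lemma~\ref{codes}.

We can thus compute a sequence $V_0,V_1,\ldots$ in which each box is a good half of the preceding one. The closures of these boxes meet $K$ and their diameters tend to $0$. Their common point is computable and belongs to $K\cap\overline{W_0}\subseteq U$.
\end{proof}

A convergent Fej\'er monotone method supplies the local contractibility.

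\begin{theorem}\label{fejer}
Let $X$ be an effectively compact, locally contractible metric space, and let $F\subseteq X$ be effectively closed and finite-dimensional. Suppose that there are continuous mappings $T_n:X\to X$, with $T_0$ the identity, such that for each $x\in X$ the sequence $(T_nx)$ is Fej\'er monotone with respect to $F$ and has a cluster point in $F$. Then the computable points of $F$ are dense in $F$.

The same holds if $X$ is a convex subset of $\R^m$, with the distance given by any norm, and $F\subseteq X$ is effectively closed in $\R^m$.
\end{theorem}
\begin{proof}
By Fej\'er monotonicity, $(T_nx)$ converges to its cluster point $R(x)\in F$, and $R(x)=x$ for $x\in F$. For all $x,y\in X$ and $n\in\N$, it also gives
$$d(R(y),R(x))\leq d(T_ny,R(x))\leq d(T_ny,T_nx)+d(T_nx,R(x)).$$
Taking first $n$ large and then $y$ close to $x$, we see that $R$ is continuous. So $F$ is a retract of a locally contractible space, and hence is locally contractible. In the first case, we apply Theorem~\ref{basis} with $U=F$. In the second, we apply it to $F\cap[-l,l]^m$ and $U=F\cap(-l,l)^m$, for every integer $l\geq1$.
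\end{proof}

Neither the mappings $T_n$ nor the norm have to be computable. The next corollary should be compared with Orevkov's computable self-map of the square without computable fixed points \cite{Ore63}.

\begin{corollary}\label{nonexpansive}
Let $C\subseteq\R^m$ be effectively closed and convex. Let $T:C\to C$ be a computable mapping that has a fixed point and is nonexpansive for some norm on $\R^m$. Then $T$ has computable fixed points, and they are dense in $\Fix(T)$.
\end{corollary}
\begin{proof}
The set $\Fix(T)$ is effectively closed. The mappings $T_n:=(\frac12(I+T))^n$ are continuous, and each sequence $(T_nx)$ is Fej\'er monotone with respect to $\Fix(T)$, hence bounded. Ishikawa \cite{Ish76} proved that, in any Banach space, a bounded sequence $x_n=T_nx$ of this form satisfies $\|x_n-Tx_n\|\to0$. Its cluster points are therefore fixed points, and Theorem~\ref{fejer} applies.
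\end{proof}

The proof of Theorem~\ref{basis} uses a degree, two boxes and a finite list of classes, none of which it tells us how to find. For a uniform version we need a quantitative form of the retraction property.

\begin{definition}
A function $\rho:\N\to\N$ is a \emph{modulus of retraction} for a closed set $K\subseteq Q$ if for every $j$ there is a retraction $r:K^{[\rho(j)]}\to K$ such that $d_Q(r(u),u)<2^{-j}$ for all $u$.
\end{definition}

\begin{theorem}\label{sorting}
For every $n\in\N$, the following problem is Weihrauch reducible to $\Sort_{n+1}$: given a name of a nonempty connected closed set $K\subseteq Q$ with $\dim K\leq n$, and a modulus of retraction $\rho$ for $K$, find a point of $K$.
\end{theorem}
\begin{proof}
We run one bisection in each degree $k\leq n$. The bisection of degree $k+1$ works under the assumption that the one of degree $k$ will never advance again.

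\medskip\noindent\emph{Step 1: tasks.} A \emph{$k$-task} is a triple $(W,V,b)$, where $V\Subset W$ are nonempty boxes and $b$ is a coded class in $H^k(V)$. It is \emph{valid} if the extension of $b$ to $W$ is nonzero. In that case $V$ meets $K$. The $0$-task $(Q,Q,1)$ is valid, since $K\neq\emptyset$.

Every $k$-task $(W,V,b)$ has a \emph{successor}, a $(k+1)$-task $(W^+,V^+,b^+)$ computed as follows. Put $W^+:=V^0\cap V^1$, and search for a nonempty box $V^+\Subset W^+$ and a coded class $b^+\in H^{k+1}(V^+)$ whose extension to $W^+$ is $\delta b$. The search ends, by (H3) and Lemma~\ref{codes}. The successor is valid exactly when $\delta b\neq0$.

\medskip\noindent\emph{Step 2: guesses.} Given a $k$-task $(W,V,b)$ with $k\geq1$, compute $j$ with $2^{-j}\leq d_Q(V,Q\setminus W)$ and put $s:=\rho(j)$. The \emph{guess} for this task at stage $t$ is the pair $(P_t,S_t)$, where $P_t\supseteq K_t$ is the union of the $s$-cells that meet $K_t$, and
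$$S_t:=\{\sigma\in H^k(P_t;W)\mid\text{the restriction of $\sigma$ to $K_t$ is nonzero}\}.$$
By compactness, $P_t=K^{[s]}$ for large $t$. From then on the finite sets $S_t$ decrease. So the guess has an eventual value $(K^{[s]},S)$, and by (H3) the set $S$ consists of the classes whose restriction to $K$ is nonzero. Lemma~\ref{finite} now gives the following.
\begin{enumerate}
\item[$(*)$] For a box $V'\subseteq V$ and a class $b'\in H^k(V')$, the extension of $b'$ to $W$ is nonzero if and only if it is the restriction of an element of $S$.
\end{enumerate}
For the $0$-task $(Q,Q,1)$, we let the guess be $(Q,\{1\})$ at all stages. Then $(*)$ holds too, because $K$ is connected and so $H^0(Q)=\Ftwo$.

\medskip\noindent\emph{Step 3: the word.} There are processes numbered $0,\ldots,n$. Process $k$ has an \emph{assigned} $k$-task and a \emph{current} $k$-task, with the same first component. Its guesses always refer to the assigned task. To \emph{start} process $k$ means to make its assigned task current and then, if $k<n$, to assign the successor of that task to process $k+1$ and start process $k+1$.

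At stage $0$, we assign $(Q,Q,1)$ to process $0$ and start it. At stage $t\geq1$, we take the least $k$, if there is one, for which one of the following cases applies. We then say that process $k$ \emph{acts}.
\begin{enumerate}[(a)]
\item The guesses for its assigned task at stages $t-1$ and $t$ differ. (This forces $k\geq1$.) We print the letter $k-1$ and start process $k$ again.
\item Case (a) does not apply, its current task is $(W,V,b)$, and there are $e\in\{0,1\}$, $b'\in H^k(K_t;V^e)$ and $\sigma\in S_t$ such that $b'$ and $\sigma$ have the same image in $H^k(K_t;W)$. We print the letter $k$ and make $(W,V^e,b')$ the current task, using the first such triple $(e,b',\sigma)$. If $k<n$, we assign the successor of the new task to process $k+1$ and start that process.
\end{enumerate}
Both conditions are decidable. At the end of every stage we also print the letter $n$. This computes a word $w\in\{0,\ldots,n\}^\N$. Two properties are immediate from the construction. The assigned task of process $j+1$ is always the successor of the current task of process $j$. Also, process $j$ is started exactly at stage $0$ and at the stages when a letter smaller than $j$ is printed.

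\medskip\noindent\emph{Step 4: verification.} Let $k$ be the least letter that occurs infinitely often in $w$. For $j\leq k$, let $t_j$ be the last stage at which process $j$ is started. After $t_j$ no process below $j$ acts, so process $j$ acts whenever one of the cases applies to it. Case (a) never does. Thus its guess has the eventual value from stage $t_j$ on.

Suppose that the assigned task of process $j$ at the end of stage $t_j$ is valid. By $(*)$, all its later current tasks are valid. We claim that if the process acts only finitely often, then its last task $(W,V,b)$ has a valid successor. Otherwise $\delta b=0$, and by (H2) the class $b$ is the sum of the extensions of some $b_0\in H^j(V^0)$ and $b_1\in H^j(V^1)$. One of them has nonzero extension to $W$. By $(*)$ and (H3), case (b) then applies at all large stages. This contradiction proves the claim.

For $j<k$, process $j$ already holds its last task at the end of stage $t_{j+1}$. By the claim and induction, the assigned task of process $j$ at the end of stage $t_j$ is valid for every $j\leq k$.

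Process $k$ acts infinitely often. If not, the claim gives a nonzero class of degree $k+1$, so $k<n$ by (H1). The assigned task of process $k+1$ is then eventually fixed, and its guesses are eventually constant. Hence the letter $k$ is printed only finitely often, a contradiction.

Now list, for $j=0,\ldots,k$ in turn, the second components of the successive current tasks of process $j$ from the end of stage $t_j$ on. These boxes are nested and meet $K$. Their diameters tend to $0$, since process $k$ passes to a half infinitely often. Their closures therefore have a single common point $u$, and $u\in K$.

\medskip\noindent\emph{Step 5: computing the point.} We read the word $\Sort_{n+1}(w)$. It contains a letter $\geq j$ exactly when $j\leq k$. Once we see such a letter, we know how many letters smaller than $j$ occur in $w$. By repeating the construction until all of them have been printed, we find $t_j$. We can then enumerate the boxes held by process $j$ from the end of stage $t_j$ on. Doing this in parallel for all such $j$, we enumerate exactly the boxes of Step 4. To approximate $u$, we wait for one of sufficiently small diameter.
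\end{proof}

\section{Computability results on convex minimization}

In this section $X$ is an effectively compact CAT(0) space, unless stated otherwise. We first compute the modulus required by Theorem~\ref{sorting}. The construction is Dugundji's \cite{Dug51}, with barycentres in place of convex combinations. The barycentre of a finitely supported probability measure on $X$ lies in every closed convex set containing the support, and it depends continuously on the weights \cite[Section 6]{Stu03}.

\begin{lemma}\label{modulus}
There is a computable function $\rho$ that is a modulus of retraction for $\iota(F)$, for every nonempty closed convex $F\subseteq X$.
\end{lemma}
\begin{proof}
We identify $X$ with $\iota(X)$. By \eqref{embedding}, we can compute $\rho(j)\geq j+2$ such that, for all $x,y\in X$,
$$d_Q(x,y)\leq4\cdot2^{-\rho(j)}\quad\text{implies}\quad d(x,y)\leq2^{-j-1}.$$
For $v\in Q\setminus F$, let $p_v$ be a point of $F$ nearest to $v$ for $d_Q$, and let $B_v$ be the open $d_Q$-ball with centre $v$ and radius $d_Q(v,F)/2$. Take a locally finite partition of unity $(\lambda_v)$ on $Q\setminus F$ subordinate to $(B_v)$. If $\lambda_v(u)>0$, then
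$$d_Q(u,p_v)\leq\tfrac32d_Q(v,F)\leq3d_Q(u,F).$$
For $u\notin F$, let $r(u)\in F$ be the barycentre of the points $p_v$ with weights $\lambda_v(u)$. For $u\in F$, let $r(u):=u$. The mapping $r$ is continuous on $Q\setminus F$.

Suppose that $0<d_Q(u,F)\leq2^{-\rho(j)}$, and let $p\in F$ be nearest to $u$. Every $p_v$ of positive weight satisfies $d_Q(p_v,p)\leq4\cdot2^{-\rho(j)}$, hence $d(p_v,p)\leq2^{-j-1}$. Balls in $X$ are convex, so $d(r(u),p)\leq2^{-j-1}$. Consequently,
$$d_Q(r(u),u)\leq2^{-j-1}+2^{-j-2}<2^{-j}.$$
This estimate also shows that $r$ is continuous at the points of $F$. Finally, every point of $F^{[\rho(j)]}$ is within $2^{-\rho(j)}$ of $F$.
\end{proof}

For lower bounds we pass from convex sets to convex functions. The \emph{tripod} is the tree formed by three unit segments, its legs, glued at one endpoint $o$.

\begin{lemma}\label{choice}
Let $Y$ be a Euclidean cube with rational side or the tripod. If $Y$ has a computable isometric embedding into $X$, then $\XC_Y\leW\Min_X$.
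\end{lemma}
\begin{proof}
Geodesics in $X$ are unique, so we may regard $Y$ as a convex subset of $X$. Given a name of a nonempty closed convex $C\subseteq Y$, compute finite unions of closed rational cubes, respectively arcs, that decrease to $C$. Let $C_s$ be their convex hulls, which are rational polytopes, respectively subtrees. Each $\varepsilon$-neighbourhood of $C$ is convex, so it contains $C_s$ for large $s$. Hence $\bigcap_sC_s=C$. The function $f(x):=\sum_s2^{-s}d(x,C_s)$ is convex, it can be computed from the name of $C$, and $\Argmin(f)=C$.
\end{proof}

The next result shows that minimization on $X$ cannot in general be reduced to minimization on the Euclidean cube of the same dimension.

\begin{proposition}\label{tripod}
If $Y$ is the tripod, then $\Min_{[0,1]}\leW\Min_Y$, but $\Min_Y$ is not Weihrauch reducible to $\Min_{[0,1]}$.
\end{proposition}
\begin{proof}
We have $\Min_{[0,1]}\leW\XC_{[0,1]}$, so Lemma~\ref{choice} gives the first assertion. By the same lemma, for the second it suffices to refute $\XC_Y\leW\XC_{[0,1]}$. Suppose that $\Phi,\Psi$ give such a reduction, and let $I_p$ be the interval named by $\Phi(p)$.

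We describe points of $[0,1]$ by words $q\in\{0,1,2\}^\N$, each letter selecting the left, middle or right closed subinterval of half the current length. Such a word can be computably converted into a name. Let $p_0$ be the name of $Y$ consisting only of pauses. The descriptions of points of $I_{p_0}$ form a compact set. So there is $N$ such that, for each of them, $\Psi$ produces an approximation of accuracy $1/8$ after reading at most $N$ symbols of $p_0$ and of the description.

Call a word $z$ of length $N$ \emph{active} if its interval meets $I_{p_0}$, and let $y(z)\in Y$ be the corresponding approximation. Choose a prefix $\tau$ of $p_0$, of length at least $N$, on which $\Phi$ has already excluded the intervals of all inactive words. For $i=1,2,3$, let $A_i$ be the set of $\xi\in[0,1]$ such that every word $z$ of length $N$ whose interval contains $\xi$ is active, with $y(z)\neq o$ on the $i$-th leg. The $A_i$ are pairwise disjoint finite unions of intervals. We call their components \emph{zones}.

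Consider the names that extend $\tau$ and describe a subtree having three legs of length greater than $1/2$. Among them choose $p$ such that $I_p$ meets the closures of as few zones as possible. Let $e_1,e_2,e_3$ be the tips of this subtree. Every prefix of $p$ that extends $\tau$ can be extended to a name $p'$ of $\{e_i\}$, and then $I_{p'}\subseteq A_i$. Choose a description of a point of $I_{p'}$ and let the length of the prefix tend to infinity. By compactness and continuity, we obtain a description $q_i$ of a point $\xi_i\in I_p$ such that $\xi_i$ lies in the closure of a zone $Z_i\subseteq A_i$ and $\Psi(p,q_i)$ names $e_i$.

Renumber the legs so that $Z_2$ lies between $Z_1$ and $Z_3$. Shorten the second leg by a fixed positive amount, keeping its length above $1/2$. Let $p'$ be a name of the resulting subtree that shares a long prefix with $p$. If the prefix is long enough, then $I_{p'}$ misses every closure of a zone that $I_p$ misses. Also $\xi_2\notin I_{p'}$, since otherwise $\Psi(p',q_2)$ would name a point too close to $e_2$. Thus $I_{p'}$ lies strictly on one side of $\xi_2$, and it misses $\overline{Z_1}$ or $\overline{Z_3}$. This contradicts the choice of $p$.
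\end{proof}

Before the main theorem, we record what cannot be expected of it. The constructions are standard, and (i) and (ii) are counterparts of results in \cite{Neu15}. As in \cite{LeuSip18}, a \emph{modulus of total boundedness} is a function $\alpha$ such that among any $\alpha(k)+1$ points there are two at distance at most $1/(k+1)$.

\begin{proposition}\label{examples}
\begin{enumerate}[(i)]
\item If $X$ has more than one point, there are a computable convex $f:X\to\R$ and a computable $x_0$ such that the limit of the proximal point algorithm is noncomputable for all step sizes with divergent sum. For computable step sizes of this kind, there is no computable rate of convergence.
\item There is a computable convex function without computable minimizers on an effectively compact CAT(0) space of infinite dimension.
\item There is a computable convex function without computable minimizers on a one-dimensional compact CAT(0) space that is a computable metric space and has a computable modulus of total boundedness.
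\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take distinct computable points $a,x_0$ and a computable sequence of rationals $r_s<d(a,x_0)$ decreasing to a noncomputable $r>0$. Put
$$f(x):=\sum_s2^{-s}\max\{0,d(x,a)-r_s\}.$$
Its minimizers form the closed ball with centre $a$ and radius $r$. No iterate lies in the open ball. Indeed, the first one to do so could be moved slightly towards its predecessor without changing the value of $f$, contrary to the definition of the resolvent. By Theorem~\ref{bacak}, the limit is therefore at distance exactly $r$ from $a$, so it is not computable. For computable step sizes the iterates form a computable sequence, since each is the unique minimizer of a function computed from the preceding one. A computable rate would make the limit computable.

(ii) Let $(i_s)$ and $(j_s)$ be computable enumerations of two disjoint computably inseparable sets. On $\prod_i[0,2^{-i}]\subseteq\ell^2$, put
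$$f(u):=\sum_s2^{-s}\big(u_{i_s}+2^{-j_s}-u_{j_s}\big).$$
Every minimizer satisfies $u_{i_s}=0$ and $u_{j_s}=2^{-j_s}$ for all $s$, and so computes a separating set.

(iii) Let $r\in(0,1)$ be the noncomputable limit of an increasing computable sequence of rationals. Take the space $[0,r]$, with a computable enumeration of its rationals as dense sequence. Then $\alpha(k)=k+1$ is a modulus of total boundedness, and the only minimizer of $f(x)=-x$ is $r$.
\end{proof}

We can now prove the main result on convex minimization.

\begin{theorem}\label{main}
Let $X$ be an effectively compact CAT(0) space and let $n\in\N$.
\begin{enumerate}[(i)]
\item Let $f$ be a computable convex real function on $X$, or a proper convex lsc function whose resolvent $J_f$ is computable. Then every nonempty finite-dimensional relatively open subset of $\Argmin(f)$ contains a computable point. In particular, if $X$ or $\Argmin(f)$ is finite-dimensional, then $f$ has computable minimizers, and they are dense in $\Argmin(f)$.
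\item The problem of finding a minimizer of $f$, under the promise that $\dim\Argmin(f)\leq n$, is Weihrauch reducible to $\Sort_{n+1}$. The input may be either a name of a continuous convex function $f$, or a name of the resolvent of a proper convex lsc function $f$. In particular,
$$\dim X\leq n\quad\text{implies}\quad\Min_X\leW\Sort_{n+1}.$$
\item Suppose that $\dim X=n$ and that an $n$-dimensional Euclidean cube with rational side embeds computably and isometrically into $X$. Then, for all $m\in\N$,
$$\Min_X\leW\Sort_{m+1}\quad\text{if and only if}\quad m\geq n.$$
\end{enumerate}
\end{theorem}
\begin{proof}
The set $F:=\Argmin(f)$ is closed and convex, and it is nonempty because $X$ is compact. It is the zero set of $f-\min f$. It is also the zero set of $x\mapsto d(x,J_f(x))$, since $\Argmin(f)=\Fix(J_f)$ \cite[Proposition 2.2]{LeuSip18}. A name of $F$ can therefore be computed from either kind of input.

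(i) For $p\in F$, the intersection of $F$ with a ball centred at $p$ contracts to $p$ along geodesics. So $F$ and its open subsets are locally contractible, and Theorem~\ref{basis} applies.

(ii) The set $\iota(F)$ is connected, has dimension at most $n$, and has the modulus of retraction given by Lemma~\ref{modulus}. Apply Theorem~\ref{sorting} and then $\iota^{-1}$.

(iii) If $m\geq n$, use (ii). Conversely, if $\Min_X\leW\Sort_{m+1}$, then $\XC_{[0,1]^n}\leW\Sort_{m+1}$ by Lemma~\ref{choice} and rescaling. Kihara and Pauly \cite{KihPau19} proved that the latter reduction exists only if $m\geq n$.
\end{proof}

We end with some comments on the scope of the theorem.
\begin{enumerate}[(i)]
\item Together with Proposition~\ref{examples}.(i), it shows that in effectively compact finite-dimensional CAT(0) spaces the lack of a computable rate in Theorem~\ref{bacak} is due to the particular minimizer that the algorithm selects. For computable $f$, there are minimizers arbitrarily close to the limit that can be approximated at a computable rate.
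\item By Proposition~\ref{examples}, the hypothesis on dimension cannot be dropped. Nor can effective compactness be replaced by a computable modulus of total boundedness, although such a modulus suffices for the rate of metastability in \cite{LeuSip18}.
\item The proofs of parts (i) and (ii) use only that the solution set is closed and convex and that a name of it is available. They apply equally to minimizers of continuous quasi-convex functions and to fixed points of nonexpansive self-maps of $X$.
\item Part (iii) asserts optimality among the sorting problems. We do not determine the exact Weihrauch degree of $\Min_X$. By Proposition~\ref{tripod}, it depends on more than the dimension of $X$.
\end{enumerate}

\end{document}
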